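# How Random Must the Stream Be? A Sharp Entropy Threshold for Instance-sensitive Single-pass Bandit Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In streaming best-arm identification, $n$ arms arrive one at a time and only a few can be stored. Assadi and Wang [NeurIPS 2022] showed that a single pass cannot attain the instance-sensitive sample complexity $\mathbf H_2$ under an adversarial order. Under a uniformly random order it can, given side information and up to an additive term. We determine how much randomness is needed when the algorithm is given an upper bound $B$ on $\mathbf H_2$ and the error probability $\delta$ is fixed.

The answer is $(1-\delta)\log\log n$ bits of entropy, and the leading constant is sharp. With any larger constant, some distribution over orders allows $O(B)$ pulls and one stored arm. With any smaller constant, every distribution forces $B\cdot 2^{(\log n)^{\Omega(1)}}$ pulls, even with $n^{0.99}$ stored arms. For fixed $\delta\le1/2$ and the same range of memory, the best distribution on $k$ orders costs $B\cdot n^{\Theta(1/k)}$ pulls, up to polylogarithmic factors. Thus a constant number of random bits reduces the near-linear loss of adversarial streams to an arbitrarily small power of $n$.

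## 1 Introduction

Pure exploration in multi-armed bandits asks for the arm with the highest mean reward, using few pulls. Let $\Delta_{[i]}$ be the gap between the best and the $i$-th best mean, and put
$$\mathbf H=\sum_{i=2}^n\frac1{\Delta_{[i]}^2},\qquad \mathbf H_2=\sum_{i=2}^n\frac1{\Delta_{[i]}^2}\log\log\frac4{\Delta_{[i]}}.$$
When all arms are available at once, $O(\mathbf H_2)$ pulls suffice at constant confidence [10, 12].

In the streaming model of Assadi and Wang [2], an arm that is not stored is lost. In [3], they asked when a single pass can match the offline bound, and found that the arrival order decides the answer. Under an adversarial order, small memory costs a factor nearly linear in $n$, even if all gaps are known. Under a uniformly random order, one stored arm and $O(\mathbf H_2+\mathrm{poly}(\log n/\Delta_{[2]}))$ pulls suffice, provided $\Delta_{[2]}$ and $\mathbf H_2$ are known. They also showed that random order and $\Delta_{[2]}$ alone are not enough.

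These two orders have entropy $0$ and about $n\log n$. Much lies between them. For example, a collection of arms may be kept in a few fixed layouts, one of which is scanned at random. This leads to the following question.

> *How much randomness in the arrival order does instance-sensitive exploration need, and what is the cost of having less?*

### 1.1 Our Contributions

Fix a distribution $\mathcal D$ over orders of the labels $1,\dots,n$. An adversary who knows $\mathcal D$ assigns arms to labels, and the order is then drawn from $\mathcal D$. We say that $\mathcal D$ **admits overhead $R$** if some single-pass algorithm, given any $B\ge\mathbf H_2$, makes at most $RB$ pulls and finds the best arm with probability at least $1-\delta$. In the two results below, $n$ is large and hidden constants may depend on the fixed parameters.

**Result 1 (Entropy threshold).** *Fix $\delta\in(0,1)$ and $\gamma\in(0,1-\delta)$.*

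1. *Some distribution of Shannon entropy at most $(1-\delta+\gamma)\log\log n$ admits overhead $O(1)$ with one stored arm.*
2. *Every distribution of Shannon entropy at most $(1-\delta-\gamma)\log\log n$ requires overhead $2^{\Omega((\log n)^{\gamma/2})}$, even with $n^{0.99}$ stored arms.*

The algorithm in the first part needs neither $\Delta_{[2]}$ nor a description of the distribution, and its bound has no additive term.

**Result 2 (Few orders).** *Fix $\delta\in(0,1/2]$ and let $k\ge1$.*

1. *Some distribution on at most $k$ orders admits overhead $n^{2/\lceil\delta k/2\rceil}\cdot\mathrm{polylog}\,n$ with one stored arm. The algorithm knows the list of orders, but not which one was drawn.*
2. *With $1\le m\le n/20$ stored arms, every distribution on $k$ orders requires overhead $\Omega\big((n/m)^{1/(6\lceil2\delta k\rceil)}/\log\log n\big)$.*

| Arrival order | Pulls with one stored arm, fixed $\delta\le 1/2$ | Reference |
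|---|---|---|
| Best distribution on $k$ orders | $B\cdot n^{\Theta(1/k)}$, up to polylogarithmic factors | Result 2 |
| Any of entropy at most $(1-\delta-\gamma)\log\log n$ | at least $B\cdot2^{(\log n)^{\Omega(1)}}$ | Result 1 |
| Best of entropy at most $(1-\delta+\gamma)\log\log n$ | $O(B)$ | Result 1 |
| Uniform, with $\Delta_{[2]}$ and $\mathbf H_2$ known | $O(\mathbf H_2+\mathrm{poly}(\log n/\Delta_{[2]}))$ | [3] |

The lower bounds follow from Theorem 1, which makes any $r$ orders hard simultaneously. The upper bounds follow from Theorems 2 and 3, which hold for almost every family of orders of the relevant size.

### 1.2 Related Work

Multi-pass exploration under adversarial orders is studied in [4, 11, 13]. The offline instance-wise complexity, which is finer than $\mathbf H_2$, was recently determined in [1, 17]. We keep $\mathbf H_2$ as the benchmark, as in [3].

Measuring an arrival order by its entropy is due to Kesselheim, Kleinberg and Niazadeh [14]; see also [7, 9]. They showed that constant success probability in the secretary problem needs $\Theta(\log\log n)$ bits. Their results do not imply ours, for two reasons.

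- Their lower bound uses a sequence of logarithmic length that is well arranged in all the orders. We use a tree with exponentially more leaves, which gives polynomial losses.
- A secretary algorithm sees every value for free. Here even the best value in a prefix may be too expensive to learn.

Several ingredients have classical sources. Lemma 3.1 is the halving argument behind same-type lemmas [5]. The hard distribution uses the adjacent-numbers guessing game in [16]. Lemma 4.2 is a list-recovery property [8] of random codes. The scouting routine adapts elimination [6, 12], with intervals of the stream in place of the passes of [11, 13]. Refining a threshold on growing parts of the stream follows the idea of [15].

## 2 Preliminaries

There are $n\ge2$ arms. Arm $x$ gives independent rewards in $[0,1]$ with mean $\mu_x$. The best arm $x^*$ is unique and has mean $\mu^*$, and $\Delta_x=\mu^*-\mu_x$. An algorithm may pull the arriving arm and the stored arms. As usual in this model, memory counts only stored arms. All sample bounds are worst-case bounds, and $\log$ has base 2.

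We view rewards as drawn in advance, independently of the order. We use two standard facts.

**Proposition 2.1 (Hoeffding).** *The average of $s$ independent $[0,1]$ variables exceeds its expectation by at least $\varepsilon$ with probability at most $e^{-2s\varepsilon^2}$. The same holds for falling short.*

**Proposition 2.2.** *Consider two Bernoulli means in $[1/4,3/4]$ that differ by $\Delta$. Sequences of $s$ samples from them can be coupled to agree with probability at least $1-\sqrt{3s\Delta^2}$.*

The second fact is Pinsker's inequality, since each sample has KL divergence at most $6\Delta^2$.

## 3 The Lower Bound

**Theorem 1.** *Let $\eta\in(0,1/4)$, $m\ge1$ and $t=\lceil(m+1)/\eta\rceil\le n$. For any $r\ge1$ orders, there are numbers $B$ and $\Delta\ge1/\mathrm{poly}(n)$, and a distribution over Bernoulli instances with $\Delta_{[2]}=\Delta$ and $B/2\le\mathbf H\le B$, with the following property. On each of the $r$ orders, any algorithm with $m$ stored arms and*
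$$T\le\frac{\eta^4}{4}\Big(\frac nt\Big)^{1/(6r)}B$$
*pulls finds the best arm with probability at most $4\eta$. This holds even if the algorithm knows the order and the distribution, and may output the label of a discarded arm.*

### 3.1 The High-level Idea

For a single order, [3] uses a rising sequence of groups of arms. Each group might hold the best arm, so each must be searched. Several orders need not agree on a long sequence of groups.

They do agree on a large *tree* of groups, if each order may choose which child of a node comes first. We assign means so that, at many nodes, seeing the first child leaves a fair coin to decide whether the second is better. When the best group arrives, it then looks exponentially unlikely to be the best. An algorithm can afford to search it only by searching exponentially many others.

### 3.2 The Formal Proof

Two disjoint sets are *separated* in an order if one entirely precedes the other.

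**Lemma 3.1.** *Given $r$ orders, every set of $2^rs$ labels has two disjoint subsets of size $s$ that are separated in all $r$ orders.*

*Proof.* Cut the set into halves along the first order. Suppose the two current sets have size $2u$. Scan the next order until $u$ labels of one set have appeared. Keep these, and keep $u$ labels of the other set that have not appeared. Doing this for the remaining $r-1$ orders leaves two sets of size $s$. ∎

Let $d=\lfloor\log(n/t)/r\rfloor$. Apply the lemma recursively, starting from $t2^{rd}$ labels. This gives a complete binary tree of depth $d$ in which siblings are separated in all $r$ orders. Each leaf $v$ is a group $G_v$ of $t$ labels.

> **A hard distribution for $r$ given orders**
>
> 1. Each internal node independently gives its two children a pair of digits, uniform in $\{(1,0),(1,2),(0,1),(2,1)\}$.
> 2. Let $z(v)$ be the base-3 number formed by the digits on the path to leaf $v$, most significant digit first. Arms in $G_v$ have mean $\frac14+\frac{z(v)}{4\cdot3^d}$. Arms outside the leaf groups have mean $0$.
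> 3. Let $v^*$ be the leaf reached by always following the larger digit.
> 4. Pick $x^*$ uniformly in $G_{v^*}$ and raise its mean by $\Delta=1/(4\cdot3^d\sqrt n)$.

The leaf $v^*$ uniquely maximizes $z$. So $t-1$ arms have gap $\Delta$, and the other suboptimal arms have gap at least $3^{-d}/4$. The latter contribute at most $16\cdot9^dn=\Delta^{-2}$ to $\mathbf H$. Hence $B=t/\Delta^2$ satisfies $B/2\le\mathbf H\le B$.

Fix one of the orders and an algorithm. We may assume that the algorithm respects its limits on pulls and memory on every input. The *flat run* is its run when the mean of $x^*$ is not raised. Given the digits, $x^*$ is uniform in $G_{v^*}$ and independent of the flat run.

The groups arrive one after another. Let $N_v$ be the number of pulls of arms in $G_v$ in the flat run, up to the moment when the last arm of $G_v$ is stored or discarded. Then $\sum_vN_v\le T$.

Let $u(v)$ count the ancestors of $v$ at which the path to $v$ enters the child that arrives first, and that child has digit $1$. Call $v$ *hidden* if $2^{-u(v)}\le\kappa:=2^{-d/6}/\eta$.

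**Claim 3.2.** *The leaf $v^*$ is hidden with probability at least $1-\eta$, and $\mathbb E[N_{v^*}\mathbf 1\{v^*\text{ hidden}\}]\le\kappa T$.*

*Proof.* A node on the path to $v^*$ contributes to $u(v^*)$ exactly when its children, in arrival order, have digits $(1,0)$. Thus $u(v^*)\sim\mathrm{Bin}(d,1/4)$ and $\mathbb E\,2^{-u(v^*)}=(7/8)^d\le2^{-d/6}$. Markov's inequality gives the first statement.

Fix a leaf $v$. Condition on the values $z$ of $v$ and all earlier leaves, and on the flat run up to the end of $G_v$. This determines $N_v$ and $u(v)$. At each ancestor counted by $u(v)$, the digit of the later child is still uniform in $\{0,2\}$, independently of the others. For $v=v^*$, all these digits must be $0$. So the conditional probability that $v=v^*$ is at most $2^{-u(v)}$, and
$$\mathbb E[N_v\mathbf 1\{v=v^*,\ v\text{ hidden}\}]\le\kappa\,\mathbb E N_v.$$
Summing over $v$ gives the second statement. ∎

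*Proof of Theorem 1.* Let $s=\eta^2/(3\Delta^2)$. Our assumption implies $T\le\frac{\eta^4}{3}2^{d/6}B$. Consider three events in the flat run.

- The leaf $v^*$ is not hidden. This has probability at most $\eta$.
- The leaf $v^*$ is hidden, and $x^*$ is pulled more than $s$ times by the end of $G_{v^*}$. By Claim 3.2, the uniformity of $x^*$ and Markov's inequality, this has probability at most $\kappa T/(ts)\le\eta$.
- The arm $x^*$ is stored at the end of $G_{v^*}$, or is the final output. This has probability at most $(m+1)/t\le\eta$.

Outside these events, the flat run discards $x^*$ after at most $s$ pulls and does not output it. By Proposition 2.2, the first $\lfloor s\rfloor$ rewards of $x^*$ in the real and flat runs can be made equal, except with probability $\eta$. All other randomness is shared. The two runs then coincide, and the real run fails. ∎

The last step is the averaging idea of the arm trapping lemma of [3].

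## 4 Two Tools for the Algorithms

### 4.1 The Scouting Lemma

Consider a stream of at most $N$ arms of the instance, where $N\ge2$, cut into $q$ consecutive *buckets*. Suppose its suboptimal arms satisfy $\sum\Delta_x^{-2}\le B$, where $B\ge N/2$. Gaps are measured from $\mu^*$ whether or not $x^*$ is in this stream.

Set $L=\lceil\frac12\log N\rceil$, $\lambda=32\ln(2N)$, and
$$\varepsilon_i=\frac{2^{L-i}}{2\sqrt B}\quad(0\le i\le L),\qquad\text{so that}\qquad\frac N{4B}\le\varepsilon_0^2\le2.$$
The *$i$-estimate* of an arm is the average of $\lceil\lambda/\varepsilon_i^2\rceil\le2\lambda/\varepsilon_i^2$ pulls reserved for this purpose. The estimates are *accurate* if every $i$-estimate, for every $i$, has error less than $\varepsilon_i/4$. By Proposition 2.1 and a union bound, this holds with probability at least $1-1/N$.

> **Scout$(N,B)$**
>
> At the start of bucket $b$, let $M_i(b)$ be the largest $i$-estimate that Scout took in earlier buckets. Take the largest $0$-estimate of each earlier nonempty bucket, and let $\psi(b)$ be the $(L+1)$-th largest of these. Undefined values are $-\infty$.
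>
> 1. Form the list $C(b)$ of *candidates*. It contains the pair $(0,\ \psi(b)+\varepsilon_0/2)$ and the pairs $(i+1,\ M_i(b)+c\,\varepsilon_i/4)$ for $0\le i<L$ and $c\in\{-2,\dots,4\}$.
> 2. Take the $0$-estimate of each arriving arm.
> 3. For $i=0,\dots,L-1$, the arm *passes level $i$* if its $i$-estimate was taken and is at least $M_i(b)-2\varepsilon_i$. If it passes, take its $(i+1)$-estimate, subject to a quota of $17B\varepsilon_i^2$ such estimates per bucket.

Level $0$ costs at most $8\lambda B$ pulls in total. Each later level costs at most $136\lambda B$ per bucket. So Scout always makes $O(qB\log^2N)$ pulls.

Now take the smallest gap in each nonempty bucket before $b$. Let $D(b)$ be the $(L+1)$-th smallest of these, or $\infty$ if there are at most $L$ of them.

**Lemma 4.1 (Scouting).** *Suppose the estimates are accurate and $x^*$ is not in a bucket before $b$. Then some $(i,\theta)\in C(b)$ satisfies the following.*

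*(a) We have $\theta\le\mu^*-\varepsilon_i/4$.*

*(b) Every arm $x$ of the instance with $\Delta_x\ge D(b)$ has $\theta-\mu_x\ge\varepsilon_i/4$. If $i\ge1$, it also has $\theta-\mu_x\ge\Delta_x/4$.*

*(c) If $x^*$ is in bucket $b$, its $i$-estimate is taken.*

*Proof.* Write $D=D(b)$, and note that $D\ge B^{-1/2}>\varepsilon_L$.

If $D=\infty$, the candidate $(0,-\infty)$ works. If $\varepsilon_0<D<\infty$, then $\psi(b)$ is within $\varepsilon_0/4$ of $\mu^*-D$. So the first candidate has
$$\mu^*-D+\varepsilon_0/4\le\theta\le\mu^*-D+3\varepsilon_0/4,$$
which gives (a) and (b). Part (c) is immediate.

Otherwise $\varepsilon_{h+1}<D\le\varepsilon_h$ for some $0\le h<L$. Call an arm *close* if its gap is at most $\varepsilon_h$. There are buckets $b_0<\dots<b_h<b$ that each contain a close arm. We show by induction on $l\le h$ that in every bucket $b'>b_l$,
$$\mu^*-\tfrac54\varepsilon_l\le M_l(b')\le\mu^*+\tfrac14\varepsilon_l,\tag{1}$$
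and every close arm gets its $(l+1)$-estimate.

The close arm in $b_l$ gets its $l$-estimate. This is trivial for $l=0$ and follows from the induction hypothesis otherwise. Accuracy now gives (1).

By (1), an arm that passes level $l$ in $b'$ has gap at most $\frac72\varepsilon_l$. The stream has at most $1+\frac{49}4B\varepsilon_l^2\le17B\varepsilon_l^2$ such arms, so the quota blocks none of them. A close arm in $b'$ gets its $l$-estimate, which is at least $\mu^*-\frac54\varepsilon_l\ge M_l(b')-2\varepsilon_l$. It therefore passes, which completes the induction.

Take $i=h+1$. Since $x^*$ is close, (c) holds. The interval $[\mu^*-\frac34\varepsilon_i,\ \mu^*-\frac14\varepsilon_i]$ has length $\varepsilon_h/4$. So it contains a point $\theta=M_h(b)+c\,\varepsilon_h/4$ with $c$ an integer, and (1) forces $-2\le c\le4$. This gives (a). Finally, $\theta-\mu_x\ge\Delta_x-\frac34\varepsilon_i$, which gives (b) because $\Delta_x\ge D>\varepsilon_i$. ∎

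### 4.2 Spread Families of Orders

For $1\le f\le k$, set
$$\ell=\lceil\log n\rceil+1,\qquad q=\lceil2k\ell(2n)^{1/f}\rceil,\qquad P=\lceil(k\ell+1)\log n\rceil.\tag{2}$$
Suppose $q\le n$. Cut the $n$ positions into $q$ intervals of length at most $2n/q$, which serve as buckets. Given $k$ orders, let $b_j(x)$ be the bucket of label $x$ in order $j$.

The family is *spread* if, for all sets $\Lambda_1,\dots,\Lambda_k$ of at most $\ell$ buckets each, fewer than $P$ labels $x$ have $b_j(x)\in\Lambda_j$ for $f$ or more indices $j$.

**Lemma 4.2.** *A family of $k$ independent uniform orders is spread with probability at least $1-1/n$.*

*Proof.* It suffices to consider sets of size exactly $\ell$, for which there are at most $n^{k\ell}$ choices. Fix one. In order $j$, any $u$ given labels all land in $\Lambda_j$ with probability at most $(2\ell/q)^u$. A union bound over $P$ labels, and over $f$ indices for each, bounds the failure probability by
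$$\big(nk^f(2\ell/q)^f\big)^P\le2^{-P}\le n^{-k\ell-1}.$$
A union bound over the choices of sets finishes the proof. ∎

## 5 An Algorithm for Few Orders

**Theorem 2.** *Let $1\le f\le k$. With probability at least $1-1/n$, a family of $k$ independent uniform orders has the following property. There is a single-pass algorithm that is given the family and $B\ge\mathbf H$, stores one arm, and makes $O(n^{2/f}k^5\log^6n\cdot B)$ pulls. For every instance, on all but at most $f-1$ of the orders, it finds the best arm with probability at least $1-1/n$.*

### 5.1 A High-level Overview of the Analysis

If good arms precede $x^*$ in many buckets, scouting gives a selective threshold. With few orders, the adversary can prevent this by placing $x^*$ ahead of almost all good arms. But doing so in many orders at once makes the *label* of $x^*$ stand out. In a spread family, few labels can be near the front in many orders, and we can afford to test all of them fully.

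Let $y_1,y_2,\dots$ be distinct labels. Let $\Lambda_j^{u}$ consist of the $\ell$ smallest distinct values among $b_j(y_1),\dots,b_j(y_u)$, or all of them if there are fewer. Call $y_u$ *exposed* if $b_j(y_u)\in\Lambda_j^u$ for at least $f$ indices $j$. This can be decided when $y_u$ arrives.

> **Algorithm Exposed-Arms**
>
> 1. Run Scout$(n,B)$ with the buckets of Section 4.2.
> 2. In bucket $b$, a candidate $(i,\theta)\in C(b)$ *accepts* an arm if Scout took its $i$-estimate and this estimate is at least $\theta$.
> 3. For each candidate and each guess $j\in[k]$ of the order, translate the positions of the accepted arms of this bucket into labels using order $j$. The arriving arm is a *finalist* if it is exposed in one of these sequences.
> 4. Take the $L$-estimate of each finalist. Store the finalist with the largest $L$-estimate so far, and output it at the end.

If $q>n$, we instead make every arm a finalist. This costs $O(nB\log n)$ pulls, which is within the stated bound, and it is correct when the estimates are accurate. From now on $q\le n$, and by Lemma 4.2 we may assume that the family is spread.

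### 5.2 The Formal Analysis

**Lemma 5.1 (Sample Complexity).** *The algorithm makes $O(n^{2/f}k^5\log^6n\cdot B)$ pulls.*

*Proof.* Consider any sequence of distinct labels. The tuple $(\Lambda_1^u,\dots,\Lambda_k^u)$ changes only when some bucket of some order is occupied for the first time. It therefore takes at most $kq$ values. Since the family is spread, each value accounts for fewer than $P$ exposed labels. So the sequence has at most $kqP$ exposed labels.

There are $q$ buckets, $7L+1$ candidates per bucket, and $k$ guesses. Hence there are $O(k^2q^2P\log n)=O(n^{2/f}k^5\log^5n)$ finalists. Each costs $O(B\log n)$ pulls, and the resulting bound also covers Scout. ∎

**Lemma 5.2 (Correctness).** *For every instance, on all but at most $f-1$ orders, the algorithm outputs $x^*$ whenever the estimates are accurate.*

*Proof.* Let $D_j$ be the value of $D(b_j(x^*))$ in order $j$. It does not depend on the rewards. By its definition:

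> $(\star)$ In order $j$, the arms with gap less than $D_j$ occupy at most $L$ buckets before $b_j(x^*)$.

Set aside $f-1$ orders with the largest values $D_j$, and let the stream follow any other order $j$. Then at least $f$ indices $j'$, including $j$, have $D_{j'}\ge D_j$.

In bucket $b_j(x^*)$, take the candidate from Lemma 4.1. By (a) and (c), it accepts $x^*$. By (b), every arm it accepts has gap less than $D_j$. Consider its sequence under the correct guess $j$. For each of the indices $j'$ above, $(\star)$ shows that the accepted arms occupy at most $L<\ell$ buckets before $b_{j'}(x^*)$. So $x^*$ is exposed, and is a finalist.

Finally, $\Delta_{[2]}\ge B^{-1/2}=2\varepsilon_L$, so $x^*$ has the largest $L$-estimate. ∎

The two lemmas prove Theorem 2.

## 6 An Algorithm with Constant Overhead

**Theorem 3.** *Fix $\delta\in(0,1)$, let $n$ be large, and let $k=\lceil\log n\,(\log\log n)^{12}\rceil$. There is a single-pass algorithm that is given only $n$, $\delta$ and $B\ge\mathbf H_2$, stores one arm, and makes $O(B)$ pulls, with the following guarantee. For a $1-o(1)$ fraction of families of $k$ orders, on every instance, it finds the best arm with probability at least $1-\delta$ when the order is uniform in the family.*

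### 6.1 A High-level Overview of the Analysis

Suppose we pull each arm until its upper confidence bound falls to a threshold $\theta$, or until a cap is reached. Call the total number of pulls the *load*. It is enough to learn, before $x^*$ arrives, a threshold $\theta\le\mu^*$ whose load is $O(B)$ under a cap of $\Theta(B)$.

Doubling the cap at most doubles the load. We can therefore double the cap in rounds, using a short interval of the stream in each round to raise the threshold as needed. Starting from scratch would take $\log n$ rounds, which is too many for our union bound with so few orders. Scouting on a small subsample replaces all but $O(\log\log n)$ of them.

### 6.2 The Algorithm

Put $\alpha=\delta/13$. Constants below may depend on $\alpha$. Since $\mathbf H_2\ge n-1$, we may assume $B\ge n$.

**Parameters.** Use (2) with $f=\lceil\log n\rceil$, so that $q=O(k\log n)$ and $P=O(k\log^2n)$. Set
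$$\rho=\log^{-5}n,\qquad g=\lceil\log^{10}n\rceil,\qquad I=\lceil\log g\rceil.$$
Let $\varphi(y)=y^{-2}\log\log(4/y)$, and let $\bar\varepsilon\in(0,1]$ solve $\varphi(\bar\varepsilon)=B/n$. Splitting the gaps at $\bar\varepsilon$ gives
$$\mathbf H\le\frac n{\bar\varepsilon^2}+\frac B{\log\log(4/\bar\varepsilon)}=\frac{2n}{\bar\varepsilon^2}=:\tilde B\le2B.$$

**Indices.** After $2^h$ pulls of an arm, for $h\ge0$, compute its average reward plus $\sqrt{\ln(2(h+1)^2/\alpha)/2^{h+1}}$. The arm's *index* is the smallest value computed so far, and is $+\infty$ before the first pull. By Proposition 2.1, the index of $x^*$ always exceeds $\mu^*$, except with probability $\alpha$.

For $x\ne x^*$, let $y_x=\min(\Delta_x,\bar\varepsilon)/12$. Let $\tau_x$ be the number of pulls until the index of $x$ is at most $\mu_x+y_x$. Once $2^h$ exceeds a constant times $\varphi(y_x)$, the square-root term is at most $y_x/2$, and then $\Pr(\tau_x>2^h)\le\exp(-2^hy_x^2/2)$. Summing over $h$ gives $\mathbb E\tau_x=O(\varphi(y_x))$. Therefore
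$$\mathbb E\sum_{x\ne x^*}\tau_x=O\big(\mathbf H_2+n\varphi(\bar\varepsilon)\big)=O(B).$$
By Markov's inequality, we can fix a power of two $A=\Theta(B)$ with $A\ge n$, independent of the instance, such that $\sum_{x\ne x^*}\tau_x\le A$ except with probability $\alpha$.

**Loads.** Put $a_i=A/2^i$ and $Q=192A/\alpha^2$. Let $w_i(x,\theta)$ be the number of pulls until the index of $x$ is at most $\theta$, capped at $a_i$. This is a nonincreasing, right-continuous step function of $\theta$, and $w_i\le2w_{i+1}$. For a set $S$ of arms, write $w_i(S,\theta)=\sum_{x\in S}w_i(x,\theta)$.

**Intervals.** The stream begins with consecutive intervals $J_*,J_I,J_{I-1},\dots,J_0$. We identify an interval with its set of arms, and call its length divided by $n$ its *density*. The interval $J_*$ is a union of buckets and has density in $[\alpha,2\alpha]$. The interval $J_i$ has density $p_i\in[\alpha/(i+1)^2,\ 2\alpha/(i+1)^2]$. The total density is at most $6\alpha$.

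> **Algorithm Calibrate**
>
> Mark each arm independently with probability $\rho$. Abort rather than exceed $18Q$ pulls or $N=\lceil\rho n/\alpha\rceil$ marked arms.
>
> 1. Run Scout$(N,\rho\tilde B/\alpha)$ on the marked arms of $J_*$. Keep the thresholds $\theta$ of the candidates for the first bucket after $J_*$.
> 2. Let $S$ be the marked arms of $J_I$. For each kept $\theta$, compute $w_I(S,\theta)$ as the arms arrive, sharing pulls between thresholds. Drop $\theta$ as soon as its count exceeds $\rho p_IQ/2$. Let $\theta_I$ be the smallest surviving threshold, and abort if there is none.
> 3. For $i=I-1,\dots,0$: pull each arm of $J_i$ until its index is at most $\theta_{i+1}$ or it has $a_i$ pulls. Let $\theta_i$ be the least $\theta\ge\theta_{i+1}$ with $w_i(J_i,\theta)\le p_iQ/2$.
> 4. Pull each remaining arm until its index is at most $\theta_0$ or it has $A$ pulls. Store the one with the largest final index, and output it.

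The pulls in Step 3 determine $w_i(J_i,\theta)$ for every $\theta\ge\theta_{i+1}$. The threshold $\theta_i$ exists because this quantity equals $p_in\le p_iQ/2$ for large $\theta$.

### 6.3 The Formal Analysis

Let $\xi=\sqrt{3\ln n/k}=O((\log\log n)^{-6})$. By Proposition 2.1 and a union bound over $O(n^4)$ events, a $1-o(1)$ fraction of families have the following property. For all distinct labels $x,y$ and every interval $J$ of density $p$, a uniform order from the family satisfies
$$|\Pr(x\in J)-p|\le\xi,\qquad\Pr(x,y\in J)\le p^2+\xi.\tag{3}$$
Fix a family that satisfies (3) and is spread. By Lemma 4.2, a $1-o(1)$ fraction of families qualify.

**Claim 6.1.** *Fix weights $w_x\in[0,a]$ with total $W$, and an interval $J$ of density $p\ge\xi$. Form $S$ by keeping each arm of $J$ independently with probability $\sigma$. For $V>0$, put $\beta=8a/(\sigma pV)+12\xi/p^2$.*

- *If $W\le V/4$, then $w(S)\le\sigma pV/2$ except with probability $\beta$.*
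- *If $W>V$, then $w(S)>\sigma pV/2$ except with probability $\beta$.*

*Proof.* By (3), $\mathbb E\,w(S)^2\le2\sigma paW+\sigma^2(p^2+\xi)W^2$ and $\mathbb E\,w(S)\ge\sigma(p-\xi)W$. Hence
$$\mathbb E\,(w(S)-\sigma pW)^2\le2\sigma paW+3\sigma^2\xi W^2.$$
Failure needs a deviation of at least $\sigma pV/4$ in the first case, and at least $\sigma pW/2$ in the second. Apply Markov's inequality to the squared deviation. ∎

Let $G$ be a set of $g$ suboptimal arms with the smallest gaps.

**Claim 6.2.** *Except with probability $8\alpha+o(1)$, all of the following hold. At most $N$ arms are marked. The arm $x^*$ arrives in Step 4. Some threshold $\theta^\circ$ kept in Step 1 satisfies $\theta^\circ\le\mu^*$, and $\theta^\circ\ge\mu_x+y_x$ for all $x\notin G\cup\{x^*\}$.*

*Proof.* By (3), $x^*$ arrives before Step 4 with probability at most $6\alpha+\xi$. By Markov's inequality, each of Scout's requirements, on the number of arms and on $\sum\Delta_x^{-2}$, fails with probability at most $\alpha$. Scout's estimates are accurate with probability $1-o(1)$.

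Let $Z$ be the marked arms of $G$. With probability $1-o(1)$ we have $|Z|\ge\frac12\log^5n\ge Pk$. Condition on such marks, which are independent of the order. Claim 6.1, with unit weights on $Z$, $\sigma=1$ and $V=|Z|/2$, shows that $|Z\cap J_*|\ge\alpha|Z|/4$ in a $1-o(1)$ fraction of the orders.

Suppose that in $c$ of these orders, $Z\cap J_*$ occupies at most $\ell$ buckets. Use those buckets as the sets $\Lambda_j$, with $\Lambda_j=\emptyset$ for the other orders. Count the pairs $(x,j)$ with $x\in Z$ and $b_j(x)\in\Lambda_j$. Since the family is spread,
$$c\,\alpha|Z|/4\le Pk+f|Z|\le2f|Z|.$$
Thus $c\le8f/\alpha=o(k)$.

So with probability $1-o(1)$, the set $Z$ meets more than $\ell\ge L+1$ buckets of $J_*$. Then every $x\notin G\cup\{x^*\}$ has $\Delta_x\ge D(b)$, where $b$ is the first bucket after $J_*$. Lemma 4.1 gives a threshold $\theta^\circ\le\mu^*$ with $\theta^\circ-\mu_x\ge\min(\Delta_x,\varepsilon_0)/4$ for these arms. In this run of Scout, $\varepsilon_0^2\ge n/(4\tilde B)=\bar\varepsilon^2/8$, so this difference is at least $y_x$. ∎

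Let $\theta_i^+$ be the least $\theta\in[-\infty,\infty)$ with $w_i([n],\theta)\le Q$. It depends on the rewards, but not on the order or the marks. In the next two lemmas we ignore the limit of $18Q$ pulls.

**Lemma 6.3 (Correctness).** *Except with probability $11\alpha+o(1)$, we have $\theta_i^+\le\theta_i\le\mu^*$ for all $0\le i\le I$, and the output is $x^*$.*

*Proof.* Except with probability $2\alpha$, the rewards are such that the index of $x^*$ stays above $\mu^*$ and $\sum_{x\ne x^*}\tau_x\le A$. Fix such rewards. For each $i$, apply Claim 6.1 to $J_i$ with $V=Q$, taking $\sigma=\rho$ for $i=I$ and $\sigma=1$ otherwise. We use two weight functions, both determined by the rewards.

- *Small weights.* For $i<I$, use $w_i(x,\mu^*)$. For $i=I$, use $a_I$ on $G\cup\{x^*\}$ and $\min(a_I,\tau_x)$ elsewhere. The total is at most $3A\le Q/4$.
- *Large weights.* If $\theta_i^+>-\infty$, use the left limit of $w_i(x,\theta)$ at $\theta_i^+$. The total exceeds $Q$.

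For $i=I$, the failure probability is $o(1)$, since $a_I/Q\le\log^{-10}n$. Over all $i<I$, it is at most
$$\frac{16A}{\alpha Q}\sum_{i\ge0}\frac{(i+1)^2}{2^i}+\frac{24\,\xi I^5}{\alpha^2}=\alpha+o(1),$$
because the series sums to $12$. Assume that none of these failures occurs and that the conclusion of Claim 6.2 holds. By a union bound, we have excluded probability at most $11\alpha+o(1)$ in total.

By the large weights, every $\theta<\theta_i^+$ fails the test that defines $\theta_i$. So $\theta_i\ge\theta_i^+$.

For $i=I$, the small weights dominate $w_I(x,\theta^\circ)$. Hence $\theta^\circ$ survives Step 2, and $\theta_I\le\theta^\circ\le\mu^*$. For $i<I$, the small weights show that $\mu^*$ passes the test of Step 3. By downward induction, $\theta_i\le\mu^*$ for all $i$.

In Step 4, a suboptimal arm $x$ either reaches an index of at most $\theta_0\le\mu^*$, or is pulled $A\ge\tau_x$ times. In both cases its final index is at most $\mu^*$. The index of $x^*$ is larger, so $x^*$ is the output. ∎

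**Lemma 6.4 (Sample Complexity).** *On the event of Lemma 6.3, the algorithm makes at most $18Q$ pulls, except with additional probability $\alpha$.*

*Proof.* Step 1 costs $O(q\rho\tilde B\log^2n)=o(Q)$, and Step 2 costs $O((\rho Q+1)\log n)=o(Q)$.

Since $\theta_{i+1}\ge\theta_{i+1}^+$, Step 3 costs at most $X=\sum_{i<I}w_i(J_i,\theta_{i+1}^+)$. Given the rewards, the weights in the $i$-th term are fixed, and their total over all arms is at most $2w_{i+1}([n],\theta_{i+1}^+)\le2Q$. By (3), $\mathbb EX\le\sum_i2p_i\cdot2Q\le16\alpha Q$. So $X\le16Q$ except with probability $\alpha$.

Step 4 costs at most $w_0([n],\theta_0^+)\le Q$. ∎

The total failure probability is $12\alpha+o(1)\le\delta$, and $Q=O(B)$. This proves Theorem 3.

## 7 Proofs of the Main Results

The instances of Theorem 1 have $\mathbf H_2=O(B\log\log n)$. Converting that theorem into a bound on overhead therefore loses a factor $O(\log\log n)$.

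*Proof of Result 1.* For the first part, let $\delta'=\min(\delta,\gamma/2)$. With probability $\delta-\delta'$, use one fixed order. Otherwise draw uniformly from a family given by Theorem 3 for error $\delta'$. The total error is at most $\delta$. Since $\log k=(1+o(1))\log\log n$, the entropy is at most
$$1+(1-\delta+\delta')\log k\le(1-\delta+\gamma)\log\log n.$$

For the second part, let $c=\frac{1-\delta-\gamma}{1-\delta-\gamma/2}\le1-\gamma/2$. Consider the orders of probability at least $(\log n)^{-c}$. There are $r\le(\log n)^{1-\gamma/2}$ of them. Markov's inequality applied to $\log(1/\mathcal D(\pi))$, for $\pi\sim\mathcal D$, shows that they have total mass at least $\delta+\gamma/2$.

Apply Theorem 1 to these orders with $\eta=\gamma/10$. An algorithm within its sample bound fails with probability at least $(\delta+\gamma/2)(1-4\eta)>\delta$ over the hard distribution, and hence on some instance. For $m\le n^{0.99}$, that bound is $B\cdot2^{\Omega((\log n)^{\gamma/2})}$. ∎

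*Proof of Result 2.* If $k\le\lceil\log n\rceil$, apply Theorem 2 with $f=\lceil\delta k/2\rceil$ and the uniform distribution on the family. The error is at most $(f-1)/k+1/n\le\delta$. For larger $k$, use only $\lceil\log n\rceil$ orders, for which $n^{2/f}=O(1)$.

For the lower bound, the $r=\lceil2\delta k\rceil$ most likely orders have mass at least $2\delta$. Apply Theorem 1 to them with $\eta=1/10$, so that $t\le20m$. An algorithm within its sample bound fails with probability at least $2\delta\cdot0.6>\delta$. ∎

## 8 Conclusion

Instance-sensitive exploration in one pass needs only about $\log\log n$ bits of randomness in the order, and we have located the threshold up to lower-order terms. Three questions remain open.

- The constants in the exponents of Result 2 do not match.
- Our families are obtained by random sampling, and the algorithm of Theorem 2 must be able to look up the orders. Explicit families with short descriptions would be preferable.
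- Theorem 1 reveals $\Delta_{[2]}$ exactly and $\mathbf H$ up to a factor of two. We do not know the threshold when all gaps are revealed.
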